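\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bbf}{\mathbf{b}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Candidate Prices in Budget-Constrained Product-Mix Auctions:\\
A Short Proof by Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm of Klemperer and DotEcon lists finitely many candidate prices for
the Product-Mix auction with linear values, budgets and a monotone convex cost of
supply. Fichtl proved that one of these prices maximizes the seller's revenue
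over all envy-free outcomes. We give a shorter, elementary proof. Any price
vector for $n$ goods can be rescaled in $n$ steps, without loss of revenue, so
that the steps themselves specify an input on which the algorithm returns the
rescaled vector.
\end{abstract}

\section{Introduction}

The arctic auction is a budget-constrained form of the Product-Mix auction,
which Klemperer developed for the government of Iceland
\citep{klemperer2010,klemperer2018}. We work in the model of \citet{fichtl2022}.

A seller offers divisible goods $1,\dots,n$ and receives a finite set $\B$ of
bids. Each bid lists per-unit values $\bbf=(b_1,\dots,b_n)\in\R^n_{\ge0}$ and
has a budget $\beta(\bbf)>0$. Every good has positive value for at least one bid.
A \emph{price vector} is an element $\p$ of $\R^n_{>0}$. At such prices, the
best bundles that $\bbf$ can afford form its demand set
\[
D^{\bbf}(\p)=\argmax\bigl\{\langle\bbf-\p,\x\rangle \,:\,
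\x\in\R^n_{\ge0},\ \langle\p,\x\rangle\le\beta(\bbf)\bigr\}.
\]
An allocation $(\x^{\bbf})_{\bbf\in\B}$ is \emph{envy-free} at $\p$ when
$\x^{\bbf}\in D^{\bbf}(\p)$ for every bid.

The seller's cost of supply is a function
$\psi:\R^n_{\ge0}\to\R\cup\{+\infty\}$ that is convex, lower semi-continuous,
nondecreasing in each coordinate and zero at the origin. Revenue means payments
minus cost, so the seller's problem is
\begin{equation}\label{eq:problem}
\max\Bigl\{\sum_{\bbf\in\B}\langle\p,\x^{\bbf}\rangle
-\psi\Bigl(\sum_{\bbf\in\B}\x^{\bbf}\Bigr)\,:\,
\p\in\R^n_{>0},\ \ \x^{\bbf}\in D^{\bbf}(\p)\text{ for all }\bbf\in\B\Bigr\}.
\end{equation}

\section{Contribution}

Klemperer and DotEcon proposed to solve Problem~\eqref{eq:problem} by searching
a finite list of prices. \citet[Theorem~3.1]{fichtl2022} formalized their
algorithm and proved it correct, and his is the only earlier proof we know. He
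first adjusts prices until every good is demanded. He then builds a polytope of
prices, shows that it has a greatest element, and uses linear programming to
place this element on $n$ linearly independent indifference hyperplanes. A
further argument from linear algebra puts these hyperplanes in an order that the
algorithm can follow.

We prove the same theorem under the same assumptions, replacing all of these
steps by $n$ applications of one elementary lemma. The lemma is the argument one
would use for a single good: raise the price to the next bid, or, if the price
exceeds all bids, lower it to the highest one. Applied to a block of goods, this
argument yields the next bid and the next good of the algorithm's input. No
polytope, linear independence or reordering is needed.

Scaling a block of prices until a buyer becomes indifferent is a standard move
in the computation of market equilibria \citep{dpsv2008}. It has also been used
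to make the graph of buyers and their preferred goods connected; see
\citet{duan2015} and \citet{chaudhury2026}. An additive relative is the
description of optimal prices for unit-demand buyers by shortest paths
\citep{dobson1988,chen2013}. From Fichtl we keep the dummy good and the ideas of
lowering undemanded prices and comparing revenues at fixed spending (his Lemmas
A.1 and A.2). Our final check of the algorithm's run and of its pruning rule also
follows his. Our contribution is the observation that block scaling constructs
the required input directly. The proof below relies on no cited result.

Later work on the arctic auction concentrates on competitive equilibrium.
\citet{finster2025} show that equilibrium prices maximize revenue for a seller
with fixed supply and no costs. \citet{garg2026} and \citet{baldwin2026} compute
equilibria for separable convex piecewise-linear costs, in polynomial and
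strongly polynomial time respectively. In an equilibrium the seller takes prices
as given, whereas in Problem~\eqref{eq:problem} the seller chooses them.

\section{The Algorithm}

Let $r(\p)\in\R\cup\{-\infty\}$ be the largest revenue of an envy-free
allocation at the price vector $\p$. It is attained because demand sets are
nonempty and compact and $\psi$ is lower semi-continuous. Thus
Problem~\eqref{eq:problem} asks for a maximizer of $r$.

Algorithms~\ref{alg:candidate} and~\ref{alg:filter} are those of
\citet{fichtl2022}, written with variables $C^l$ that are overwritten instead of
indexed by the iteration. The first prices the goods in the order given by a
permutation $\sigma$, using one bid for each good. The second tries all inputs,
skipping permutations that begin like one that has failed. If some bids have zero
entries, the output may include vectors with a zero coordinate. These are not
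price vectors and are ignored when $r$ is evaluated.

\begin{algorithm}[ht]
\caption{generate\_candidate}\label{alg:candidate}
\KwIn{$(\bbf^1,\dots,\bbf^n)\in\B^n$ and a permutation $\sigma$ of $\{1,\dots,n\}$}
$C^1,\dots,C^n\gets1$\;
\For{$k=1,\dots,n$}{
  $p_{\sigma(k)}\gets C^k\,b^k_{\sigma(k)}$\label{line:price}\;
  \If{$b^m_{\sigma(m)}p_{\sigma(k)}<b^m_{\sigma(k)}p_{\sigma(m)}$
      for some $1\le m<k$\label{line:test}}{
    \Return INFEASIBLE\;
  }
  \For{$l=k+1,\dots,n$}{
    \If{$p_{\sigma(k)}<C^l\,b^l_{\sigma(k)}$}{
      $C^l\gets p_{\sigma(k)}/b^l_{\sigma(k)}$\;
    }
  }
}
\Return $\p$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{filtered\_prices}\label{alg:filter}
\KwIn{the set of bids $\B$}
$P\gets\emptyset$\;
\For{$(\bbf^1,\dots,\bbf^n)\in\B^n$}{
  $S\gets$ all permutations of $\{1,\dots,n\}$\;
  \For{$\sigma\in S$}{
    run Algorithm~\ref{alg:candidate} on $(\bbf^1,\dots,\bbf^n)$ and $\sigma$\;
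    \eIf{it returns INFEASIBLE in iteration $k$}{
      delete from $S$ every permutation that agrees with $\sigma$ on $1,\dots,k$\;
    }{
      add the returned vector to $P$\;
    }
  }
}
\Return $P$\;
\end{algorithm}

\begin{theorem}[\citealp{fichtl2022}]\label{thm:main}
For every auction as in Section~1, the set $P$ computed by
Algorithm~\ref{alg:filter} contains a maximizer of $r$ over $\R^n_{>0}$.
Hence Problem~\eqref{eq:problem} has an optimal solution, and one is found by
evaluating $r$ at the price vectors in $P$.
\end{theorem}

Treat unspent money as a good $0$, with $p_0=1$ for every price vector and
$b_0=1$ for every bid. We say that $\bbf$ \emph{demands} good $i$ at $\p$ if
$i$ maximizes $b_i/p_i$ over $\{0,\dots,n\}$. The following description of demand
sets is standard.

\begin{lemma}\label{lem:split}
The bundles in $D^{\bbf}(\p)$ are exactly the vectors $(s_1/p_1,\dots,s_n/p_n)$,
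where $s_0,\dots,s_n\ge0$ sum to $\beta(\bbf)$ and $s_i=0$ unless $\bbf$ demands
$i$ at $\p$.
\end{lemma}

\begin{proof}
Affordable bundles correspond to splits $s_0,\dots,s_n\ge0$ of the budget via
$s_i=p_ix_i$ for $i\ge1$. The utility of a split is
$\sum_{i=0}^n s_ib_i/p_i-\beta(\bbf)$. It is maximal exactly when all money goes
to goods with the largest ratio $b_i/p_i$.
\end{proof}

The next lemma is the scaling step.

\begin{lemma}\label{lem:scale}
Let $\p$ be a price vector and let $0\in F\subsetneq\{0,\dots,n\}$. There is a
price vector $\q$ such that
\begin{enumerate}
\item[(i)] at $\q$, some bid demands both a good in $F$ and a good outside $F$;
\item[(ii)] every bid demands at $\q$ all the goods that it demands at $\p$;
\item[(iii)] $r(\q)\ge r(\p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We obtain $\q$ by multiplying all prices outside $F$ by one factor $t>0$. This
changes neither a bid's best goods in $F$ nor its best goods outside $F$. At
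$\q$, bid $\bbf$ demands the former if and only if $t\ge t_{\bbf}$, and the
latter if and only if $t\le t_{\bbf}$, where
\[
t_{\bbf}=\frac{\max_{i\notin F}b_i/p_i}{\max_{i\in F}b_i/p_i}.
\]
The case $t=1$ describes demand at $\p$. The denominator is at least $1$ because
$0\in F$, and some $t_{\bbf}$ is positive because every good has positive value
for some bid.

Let $t$ be the smallest $t_{\bbf}$ that is at least $1$. If there is none, let
$t$ be the largest $t_{\bbf}$. Then $t>0$, and a bid with $t_{\bbf}=t$ gives~(i).

Suppose that $\bbf$ demands $i$ at $\p$. If $i\in F$, then $t_{\bbf}\le1$, and
the choice of $t$ gives $t_{\bbf}\le t$. If $i\notin F$, then $t_{\bbf}\ge1$, and
the choice of $t$ gives $1\le t\le t_{\bbf}$. In both cases $\bbf$ demands $i$ at
$\q$, which proves~(ii), and moreover $q_i\ge p_i$.

Now take an envy-free allocation at $\p$, and let every bid split its budget in
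the same way at $\q$. By (ii) and Lemma~\ref{lem:split}, the new allocation is
envy-free at $\q$. Payments are unchanged. No quantity increases, since
$q_i\ge p_i$ whenever money is spent on $i$. As $\psi$ is nondecreasing, (iii)
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $P$ is finite, it suffices to find, for each price vector $\bar\p$, a price
vector $\p\in P$ with $r(\p)\ge r(\bar\p)$.

Start at $\bar\p$ and put $\sigma(0)=0$. For $k=1,\dots,n$, update the current
prices by Lemma~\ref{lem:scale} with $F=\{\sigma(0),\dots,\sigma(k-1)\}$. Let
$\bbf^k$ be the bid and $\sigma(k)$ the good outside $F$ provided by~(i). Then
$\sigma$ permutes $\{1,\dots,n\}$, and by~(iii) the final vector $\p$ satisfies
$r(\p)\ge r(\bar\p)$. By~(ii), at $\p$ each $\bbf^k$ still demands both
$\sigma(k)$ and one of $\sigma(0),\dots,\sigma(k-1)$. In particular,
\begin{equation}\label{eq:tie}
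\max_{0\le m<k}\frac{b^k_{\sigma(m)}}{p_{\sigma(m)}}
=\frac{b^k_{\sigma(k)}}{p_{\sigma(k)}}
\qquad(k=1,\dots,n).
\end{equation}

Run Algorithm~\ref{alg:candidate} on $(\bbf^1,\dots,\bbf^n)$ and $\sigma$.
Suppose inductively that it reaches iteration $k$ having reproduced
$p_{\sigma(1)},\dots,p_{\sigma(k-1)}$. The number $1/C^k$ started at
$1=b^k_0/p_0$, and each iteration $m<k$ replaced it by
$b^k_{\sigma(m)}/p_{\sigma(m)}$ if that ratio was larger. So $1/C^k$ now equals
the left side of~\eqref{eq:tie}, and line~\ref{line:price} computes
$C^kb^k_{\sigma(k)}=p_{\sigma(k)}$. The condition in line~\ref{line:test} is
false, because each $\bbf^m$ demands $\sigma(m)$ at $\p$. Hence the run returns
$\p$.

Finally, for a fixed tuple of bids, the first $k$ iterations depend only on
$\sigma(1),\dots,\sigma(k)$. Algorithm~\ref{alg:filter} therefore deletes only
permutations whose runs would return INFEASIBLE. It does not delete ours, so
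$\p\in P$.
\end{proof}

\begin{remark}
Fichtl's geometric description of optimal prices (his Proposition~3.4) is not
needed above, but it follows from the construction. An \emph{indifference
hyperplane} is the set of price vectors at which a given bid demands two given
distinct goods. At the final vector $\p$, bid $\bbf^k$ demands $\sigma(k)$ and
some $j_k\in\{\sigma(0),\dots,\sigma(k-1)\}$. The corresponding equations
$b^k_{j_k}p_{\sigma(k)}=b^k_{\sigma(k)}p_{j_k}$ form a triangular system in
$p_{\sigma(1)},\dots,p_{\sigma(n)}$, with diagonal entries
$b^k_{j_k}\ge p_{j_k}>0$. Starting from an optimal $\bar\p$, we thus obtain an
optimal price vector on $n$ linearly independent indifference hyperplanes.

Moreover, by (ii) the construction never leaves an indifference hyperplane. If
$\bar\p$ is the only common point of some family of them, then $\p=\bar\p$.
Every such point therefore belongs to $P$.
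\end{remark}

\section{Conclusion}

The correctness of the Klemperer--DotEcon algorithm follows by applying the
pricing argument for a single good $n$ times. Each application keeps every
demanded good demanded, does not lower revenue, and supplies one more bid and one
more good of the algorithm's input. The algorithm itself is unchanged, as is the
bound of $|\B|^n\,n!$ on the number of inputs it examines.

\end{document}
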